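# Partially Linear Models With Missing Covariates: When Convolution Removes the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

We consider the partially linear model $Y=\beta X+\nu(Z)+\epsilon$ with $M$ visits per subject. The scalar exposure is missing at random. Its observation probability is an unknown measurable function of all the subject's responses and confounders, bounded away from zero. We assume that the exposure residual and the error are independent of $Z$, are conditionally independent given a latent variable, and have densities with normal-type tails and Hölder smoothness $s_1$ and $s_2$. The regressions on the $d$-dimensional confounder have smoothness $\alpha>d/2$. When $\beta$ is bounded away from zero, the minimax exponent for estimating it is $\min\{1/2,\alpha(s_1+s_2)/d\}$, whatever the value of $M$. When slopes near zero are allowed and $s_2\ge1$, the exponent is $\min(1/2,s_2/M)$. Above these thresholds a weighted complete-case estimator is asymptotically normal. For $M=1$ it has the limit that Liang, Wang, Robins, and Carroll obtained with a known or smooth missingness probability.

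KEY WORDS: Balancing weights; Longitudinal data; Minimax lower bound; Missing at random; Semiparametric estimation; Wiener algebra.

## 1. INTRODUCTION

Suppose that each of $n$ independent subjects is seen at $M$ visits. Let $Y,X\in\mathbb R^M$ collect the responses and exposures, and let $Z=(Z_1,\dots,Z_M)$ collect confounders $Z_k\in[0,1]^d$. The partially linear model is

$$Y=\beta X+\nu(Z)+\epsilon,\qquad E(\epsilon\mid X,Z)=0,\tag{1}$$

where a function on $[0,1]^d$ is applied to $Z$ visit by visit.

Liang, Wang, Robins, and Carroll (2004; hereafter LWRC) studied (1) with $X$ missing at random, using the augmented estimating equations of Robins, Rotnitzky, and Zhao (1994). They showed that estimating the observation probability $\pi$ has no first-order effect if $\pi$ is twice differentiable and is estimated uniformly at rate $o_p(n^{-1/4})$. In their longitudinal analysis, missingness at a visit is explained by the response and confounder at that visit alone. Wang (2009) developed other kernel-based estimators for the cross-sectional problem.

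How far can the conditions on $\pi$ be relaxed? General theory suggests that any relaxation must be paid for by the imputation functions, such as $E(X\mid Y,Z)$. Doubly robust methods need a product of two estimation errors to be $o_p(n^{-1/2})$ (Chernozhukov et al. 2018). If neither function is restricted, uniformly consistent estimation can be impossible (Robins and Ritov 1997). For a mean with $D$ always-observed variables, root-$n$ estimation requires the two Hölder indices to sum to at least $D/2$ (Robins et al. 2009, 2017). If $\pi$ is an arbitrary function of the response history, this theory asks for $M/2$ derivatives even when there are no confounders.

We show that regression structure can remove this dependence on $M$, and we determine the best possible exponent. We assume that the exposure residual and the error are independent of $Z$, are conditionally independent given a latent variable, and have densities with normal-type tails. If $\beta\neq0$, the imputation functions are then ratios of convolutions. A convolution of two square-integrable functions has an integrable Fourier transform. Such functions can be balanced between the complete cases and the full sample at a rate that does not depend on their dimension.

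Two obstructions remain, and we prove a lower bound for each. First, the unknown $\nu$ can conceal the phase of an oscillation in $\pi$. For $\beta$ bounded away from zero, this gives the threshold $s_1+s_2=d/(2\alpha)$, where $s_1,s_2$ measure the smoothness of the densities and $\alpha>d/2$ that of the regressions on $Z$. For the scalar confounder and twice-differentiable regressions of LWRC, the threshold is one quarter of a derivative. Second, the convolution degenerates as $\beta\to0$, and there the curse of dimensionality returns.

Several of our tools are borrowed. Minimax balancing weights are studied by Kallus (2020), Hirshberg, Maleki, and Zubizarreta (2019), Hirshberg and Wager (2021), and in arXiv:2510.16661. That work assumes a sufficiently small class of imputation functions, and our proof of asymptotic normality follows its approach. Dimension-free bounds under Fourier integrability go back to Barron (1993). Convolutions give root-$n$ density estimators in Frees (1994) and Schick and Wefelmeyer (2004). Moment matching against an unrestricted propensity appears in Zeng et al. (2024), and matching on small clusters of design points appears in Aronow and Lopatto (2026). Our contributions are to derive the Fourier condition from the regression model, to find the two exponents, and to construct the random-phase examples that show them to be sharp.

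Section 2 gives the model and the estimator. Upper bounds and the limit distribution are in Section 3, and lower bounds are in Section 4. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. THE MODEL AND ESTIMATORS

Let $\delta_k=1$ if $X_k$ is observed, and let $\delta=(\delta_1,\dots,\delta_M)$. We always observe $(Y,Z,\delta)$, and we assume that

$$\delta\perp X\mid(Y,Z),\qquad \pi_k(Y,Z)=P(\delta_k=1\mid Y,Z).\tag{2}$$

For $t>0$, let $\|\cdot\|_t$ be the Hölder norm of order $t$, with order 1 meaning bounded and Lipschitz. Let $\|\cdot\|_0$ be the supremum norm, and let $\varphi_A$ be the $N(0,A)$ density. Fix $M$, $d$, $L\ge4$, $\alpha>d/2$, and $s_1,s_2\ge0$ with $s=s_1+s_2>0$.

**Assumption 1.**

(a) $|\beta|\le L$ and $\pi_k\ge1/L$ for every $k$.

(b) $X=m(Z)+U$, where $EU=0$ and $(U,\epsilon)$ is independent of $Z$. Also $\|m\|_\alpha,\|\nu\|_\alpha\le L$.

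(c) The density of $(U,\epsilon)$ is

$$\varphi_A(u)\varphi_B(e)\kappa(u,e),\qquad \kappa(u,e)=E\{g_W(u)f_W(e)\}.\tag{3}$$

Here $A$ and $B$ have eigenvalues in $[1/L,L]$, $W$ is an arbitrary random element, and $g_W,f_W\ge0$.

(d) On the unit ball about any $x\in\mathbb R^M$, both $\|g_W\|_{s_1}$ and $\|f_W\|_{s_2}$ are at most $L\exp(L|x|)$. Also $\kappa(u,e)\ge L^{-1}\exp\{-L(|u|+|e|)\}$.

All of $m,\nu,A,B,\kappa$ and $\pi_k$ are unknown. No smoothness is imposed on $\pi_k$, and the law of $Z$ is arbitrary. Independent $U$ and $\epsilon$ correspond to a degenerate $W$, and $\kappa=1$ gives the normal model with unrestricted within-subject correlations. A nondegenerate $W$ permits heteroscedasticity. Parts (b)–(d) impose structure that LWRC do not, so the two sets of assumptions are not nested.

Let $\mathcal P(\beta_*)$ be the set of laws satisfying (1), (2), Assumption 1, and $|\beta|\ge\beta_*$. We treat two cases. Each has an exponent $\gamma$ and a class $\mathcal V$ of real functions on $\mathbb R^M$.

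**Case A (slope bounded away from zero).** Here $0<\beta_*<L$ and $\gamma=\alpha s/d$. The class $\mathcal V$ consists of the real functions $v(x)=\int\exp(\mathrm i\xi^Tx)\,\mu(d\xi)$ for which the complex measure $\mu$ satisfies

$$|\mu|\{\xi:|\xi|\ge t\}\le(1+t)^{-s}\quad\text{for all }t\ge0.$$

**Case B (zero slope allowed).** Here $\beta_*=0$, $s_2\ge1$, and $\gamma=s_2/M$. The class $\mathcal V$ is $\{v:\|v\|_{s_2}\le1\}$.

Put $\ell=\beta m+\nu$ and $R=Y-\ell(Z)=\beta U+\epsilon$. Let $\mathcal H=\{h:\|h\|_\alpha\le2(L+L^2)\}$, so that $m,\ell\in\mathcal H/2$. For $q\in\mathbb Z^M$ let $Q_q=q+[0,1)^M$, and let $\Phi_q$ consist of the functions

$$1(y\in Q_q)\,h(z_k)\,\frac{v\{y-q-h'(z)\}}{\max\big[v_0\{y-q-h'(z)\},\ \exp\{-K(1+|q|)\}\big]},\tag{4}$$

with $h,h'\in\mathcal H$, $v,v_0\in\mathcal V$, and $k\le M$. The constant $K$ is supplied by Lemma 1 below.

Let $\Phi$ contain all sums $\sum_q\phi_q$ with $\phi_q\in\Phi_q$. We also put in $\Phi$ the functions $\pm2^{-j}1_{B_j}$, where $B_1,B_2,\dots$ lists the rectangles in $(y,z)$ with rational corners. This makes the span of $\Phi$ dense in $L_1$. The estimator has three steps.

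**Step 1.** For each visit $k$, choose $(\hat w_{1k},\dots,\hat w_{nk})\in[0,2L]^n$ to minimize

$$nI_k(w)^2+\frac1n\sum_i\delta_{ik}w_i^2,\qquad I_k(w)=\sup_{\phi\in\Phi}\Big|\frac1n\sum_i(\delta_{ik}w_i-1)\phi(Y_i,Z_i)\Big|.\tag{5}$$

For a visit-level variable $F$, write $\hat PF=(nM)^{-1}\sum_{i,k}\delta_{ik}\hat w_{ik}F_{ik}$.

**Step 2.** Let $\hat m$ and $\hat\ell$ minimize $\hat P\{X-h(Z)\}^2$ and $\hat P\{Y-h(Z)\}^2$, respectively, over $h\in\mathcal H/2$.

**Step 3.** Let $\hat\beta$ be

$$\frac{\hat P[\{X-\hat m(Z)\}\{Y-\hat\ell(Z)\}]}{\hat P\{X-\hat m(Z)\}^2}\tag{6}$$

truncated to $[-L,L]$, with $0/0=0$.

This is the estimator of Robinson (1988) applied to reweighted complete cases. No imputation function is estimated.

## 3. MAIN RESULTS

### 3.1 Rates of Convergence

Constants may depend on $(M,d,L,\alpha,s_1,s_2,\beta_*)$, but not on $n$ or on the law. The following lemma explains the choice of $\Phi$.

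**Lemma 1.** In Case A or B there is a constant $K$ such that, for every law in $\mathcal P(\beta_*)$,

$$E\{U_k^a\epsilon_k^b\,h(Z_k)\mid Y,Z\}\in\Phi$$

for all $k\le M$, all $h\in\mathcal H$, and all integers $a,b\ge0$ with $a+b\le2$.

Define $r_n=n^{-\min(\gamma,1/2)}$ if $\gamma\ne1/2$, and $r_n=n^{-1/2}\log n$ if $\gamma=1/2$.

**Theorem 1.** In Case A or B, for $n\ge2$,

$$\sup_{\mathcal P(\beta_*)}E|\hat\beta-\beta|\le Cr_n.$$

*Remark 1.* In Case A we may take $s_2=0$, so the error density need not be continuous. If $Z$ is nonrandom, as with a common schedule of visit times, the risk in Case A is $O(n^{-1/2})$ for every $s>0$; see Section A.2.

### 3.2 The Limit Distribution

**Theorem 2.** In Case A or B, suppose that $\gamma>1/2$, and fix a law in $\mathcal P(\beta_*)$. Then

$$\sqrt n(\hat\beta-\beta)=\Big(\sum_kEU_k^2\Big)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Psi_i+o_p(1),$$

where

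$$\Psi=\sum_{k=1}^M\Big\{\frac{\delta_k}{\pi_k}U_k\epsilon_k-\frac{\delta_k-\pi_k}{\pi_k}E(U_k\epsilon_k\mid Y,Z)\Big\}.$$

Thus $\hat\beta$ is equivalent to the augmented working independence estimator that knows every nuisance function. For $M=1$ its asymptotic variance is

$$(EU^2)^{-2}\Big(E\frac{U^2\epsilon^2}{\pi}-E\Big[\frac{1-\pi}{\pi}\{E(U\epsilon\mid Y,Z)\}^2\Big]\Big),$$

which is the variance in Theorems 1 and 2 of LWRC.

## 4. MINIMAX LOWER BOUNDS

### 4.1 General Theory

**Theorem 3.** In Case A, fix $\beta_0$ with $\beta_*<|\beta_0|<L$. In Case B, let $\beta_0=0$. Let $\Delta=n^{-\gamma'}$ for any $\gamma'>\gamma$. Then

$$\inf_{\text{tests}}\Big\{\sup_{\beta=\beta_0}P(\text{reject})+\sup_{\beta=\beta_0+\Delta}P(\text{accept})\Big\}\to1,$$

where the suprema are over laws in $\mathcal P(\beta_*)$ with the indicated slope. This remains true if it is known that $Z$ is uniform, that $X\sim N(0,I)$ independently of $Z$, and that $\delta_1=\dots=\delta_M$.

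Let $\mathcal R_n=\inf_{\tilde\beta}\sup_{\mathcal P(\beta_*)}E|\tilde\beta-\beta|$, the infimum being over all estimators.

**Corollary 1.** As $n\to\infty$,

$$\frac{-\log\mathcal R_n}{\log n}\longrightarrow\begin{cases}\min\{1/2,\ \alpha(s_1+s_2)/d\}&\text{in Case A},\\ \min\{1/2,\ s_2/M\}&\text{in Case B}.\end{cases}$$

If $\gamma>1/2$, then $\mathcal R_n$ is of exact order $n^{-1/2}$. If $\gamma<1/2$, no estimator is uniformly root-$n$ consistent.

The idea behind Theorem 3 is as follows. Let $\pi=(2+\cos\Theta)/4$, where $\Theta(y,z)$ is a rapidly varying random phase. Perturb the full-data density by a multiple of $\pm\cos(J\Theta)/\pi$, for a large integer $J$. This function has a nonzero average, so the sign changes the slope. Among the complete cases, however, the perturbation is $\pm\cos(J\Theta)$. Its sign cannot be detected from $J$ or fewer observations with a shared unknown phase. The rate is then determined by how many independent phases the model can accommodate.

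### 4.2 Comparisons With Existing Theory

Take $d=1$ and $\alpha=2$, as in LWRC. In Case A, root-$n$ estimation is possible if $s_1+s_2>1/4$ and impossible if $s_1+s_2<1/4$. This holds for every $M$, including their cross-sectional setting $M=1$. An analysis that treated the imputation functions only as Hölder functions of order $s_1+s_2$ would need $s_1+s_2\ge M/2$, even with $\ell$ known.

For example, let $M=10$, the median number of visits in the AIDS study analyzed by LWRC, and let $s_1=s_2=1$. The minimax risk is of order $n^{-1/2}$ for slopes bounded away from zero. It is $n^{-1/10+o(1)}$ once zero is allowed, and Theorem 3 shows that the slow rate already governs tests of $\beta=0$. Additional smoothness of the exposure density does not change this exponent.

*Remark 2.* The product representation in (3) cannot be replaced by joint smoothness. If $\kappa$ is assumed only to lie in a Hölder ball of order $s_2\geq1$ on $\mathbb R^{2M}$, the lower bound with $\gamma=s_2/M$ holds at every slope in $(-L,L)$. See the end of Section A.4.

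## 5. DISCUSSION

Under Assumption 1, the smoothness condition that LWRC place on the missingness probability can be dropped once $\gamma>1/2$, and missingness may depend on the whole response history. For a slope bounded away from zero, the smoothness required of the exposure and error densities does not grow with the number of visits. Near the null hypothesis it does.

The results have limits. The exponent in Case A is free of $M$, but the constants are not. The estimator uses the constants of the model, and we do not claim that (5) can be computed efficiently. For $\gamma\le1/2$ the upper and lower bounds agree up to a factor $n^{o(1)}$, and we do not decide whether root-$n$ estimation is possible at $\gamma=1/2$. The lower bounds use a nondegenerate $W$, so the exponents need not be sharp in the submodel where $U$ and $\epsilon$ are independent. We have not determined the rate for slopes that tend slowly to zero, or at zero when $s_2<1$.

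## APPENDIX: PROOFS

Let $P_n$ denote the average over subjects, and let $\sigma_i$ be independent random signs. Entropy means the logarithm of a covering number in the supremum norm. We use the following facts; the first two and the last are in van der Vaart and Wellner (1996, secs. 2.2, 2.7, and 2.10).

(F1) A Hölder ball of order $a$ on a bounded cube in $\mathbb R^D$ has entropy at most $Ct^{-D/a}$ at radius $t$.

(F2) If $\mathcal F$ is bounded by 1 and has entropy $\mathcal N(t)$, then for fixed points $x_i$ and $0\le t_0\le1$,

$$E\sup_{f\in\mathcal F}\Big|\sum_{i\le N}\sigma_if(x_i)\Big|\le CNt_0+C\sqrt N\Big\{1+\int_{t_0}^1\sqrt{\mathcal N(t)}\,dt\Big\}.$$

(F3) If $F:\mathbb R^3\to\mathbb R$ has Lipschitz constant $c$, then for any set of arrays $(t_{ij})$,

$$E\sup\sum_i\sigma_iF(t_{i1},t_{i2},t_{i3})\le\sqrt2\,c\,E\sup\sum_{i,j}\sigma_{ij}t_{ij}$$

(Maurer 2016).

(F4) Among classes with square-integrable envelopes, the Donsker property is preserved by closed symmetric convex hulls, by Lipschitz functions of finitely many classes, and by multiplication by a fixed bounded function. A class is Donsker if its restrictions to the cells of a countable partition are Donsker and the expected suprema of their empirical processes have summable bounds, uniformly in $n$.

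Because $\alpha>d/2$, symmetrization and chaining also give, for independent centered $\zeta_i$ and fixed $z_i$,

$$E\sup_{h\in\mathcal H}\Big|\sum_i\zeta_ih(z_i)\Big|\le C\Big(\sum_iE\zeta_i^2\Big)^{1/2}.\tag{A.1}$$

### A.1 Proof of Lemma 1

By Assumption 1(b), $E(U_k^a\epsilon_k^b\mid Y,Z)=E(U_k^a\epsilon_k^b\mid R)$. Fix $q$ and put

$$\Gamma=\beta^2A+B,\qquad u_q=\beta A\Gamma^{-1}q,\qquad e_q=B\Gamma^{-1}q.$$

Then $\beta u_q+e_q=q$. Expanding the quadratic forms gives

$$\varphi_A(u_q+w)\varphi_B(e_q+x-\beta w)=\varphi_A(w)\varphi_B(x-\beta w)\exp(-x^T\Gamma^{-1}q-q^T\Gamma^{-1}q/2).$$

The last factor does not involve $w$, so it cancels in Bayes' formula. Therefore $E(U_k^a\epsilon_k^b\mid R=q+x)=v(x)/v_0(x)$, where

$$v(x)=E\int G_W(w)F_W(x-\beta w)\,dw,$$

$$G_W(w)=(u_q+w)_k^a\,\varphi_A(w)g_W(u_q+w),\qquad F_W(w)=(e_q+w)_k^b\,\varphi_B(w)f_W(e_q+w),$$

and $v_0$ is the same expression with $a=b=0$.

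Write $C_q$ for any bound of the form $C\exp(C|q|)$. By Assumption 1(d), the norms $\|G_W\|_{s_1}$ and $\|F_W\|_{s_2}$ on the unit ball about $w$ are at most $C_q\exp(-c|w|^2)$. In Case B it follows that

$$\|v\|_{s_2}\le E\big(\|G_W\|_{L_1}\|F_W\|_{s_2}\big)\le C_q.$$

In Case A, a finite difference of $G_W$ of order greater than $s_1$, with small step $\eta$, has $L_2$ norm at most $C_q|\eta|^{s_1}$. Apply Plancherel's identity and average over $|\eta|\le c/t$. Together with $\|G_W\|_{L_2}\le C_q$, this gives for the Fourier transform

$$\int_{|\xi|\ge t}|\widehat G_W|^2\le C_q(1+t)^{-2s_1},\qquad t\ge0.$$

The same holds for $F_W$ with $s_2$. Since $\widehat v(\xi)=E\{\widehat G_W(\beta\xi)\widehat F_W(\xi)\}$, the Cauchy–Schwarz inequality yields

$$\int_{|\xi|\ge t}|\widehat v|\le C_q|\beta|^{-M/2}(1+|\beta|t)^{-s_1}(1+t)^{-s_2}\le C_q(1+t)^{-s}.$$

The last step uses $|\beta|\ge\beta_*>0$.

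In both cases, $v$ and $v_0$ belong to $\mathcal V$ after division by a common $C_q$. For $y\in Q_q$, the point $x=y-q-\ell(z)$ lies in a fixed bounded set. On that set the lower bound on $\kappa$ gives $v_0(x)\ge1/C_q$. For large $K$ the maximum in (4) is therefore attained by its first argument, and the lemma follows with $h'=\ell$. ∎

### A.2 Proof of Theorem 1

*Complexity of $\Phi$.* We first show that

$$E\sup_{\phi\in\Phi_q}|P_n\sigma\phi|\le C\exp(-c|q|^2)\,r_n.\tag{A.2}$$

Condition on the data, and suppose that $N\le n$ responses lie in $Q_q$. For these subjects put $x_i=Y_i-q\in[0,1)^M$, and let

$$S_N=E_\sigma\sup_{v\in\mathcal V,\,h\in\mathcal H}\Big|\sum_{i\le N}\sigma_iv\{x_i-h(Z_i)\}\Big|.$$

In Case A, define for $j\ge0$

$$\mathcal E_j=\big\{(x,z)\mapsto\cos[\xi^T\{x-h(z)\}+\vartheta]:\ |\xi|\le2^j,\ h\in\mathcal H,\ \vartheta\in\mathbb R\big\}.$$

Cover $\mathcal H$ at radius $ct2^{-j}$ and the finite-dimensional parameters at radius $ct$. By (F1), $\mathcal E_j$ has entropy at most $C(2^j/t)^{d/\alpha}$. Each $v\{x-h(z)\}$ is an integral of such cosines, and the frequencies in the $j$th dyadic shell have total mass at most $C2^{-js}$. By (F2) and the trivial bound $N$,

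$$S_N\le C\sum_{j\ge0}2^{-js}\min\{N,\sqrt N\,2^{jd/(2\alpha)}\}\le C\sqrt{Nn}\,r_n.\tag{A.3}$$

For the last inequality, use $N\le\sqrt{Nn}$ and split the sum at $2^j=n^{\alpha/d}$.

In Case B the functions $v$ are uniformly Lipschitz, so the class defining $S_N$ has entropy at most $C(t^{-M/s_2}+t^{-d/\alpha})$. Taking $t_0=n^{-\gamma}$ in (F2) again gives $S_N\le C\sqrt{Nn}\,r_n$.

The expression (4) is a $C_q$-Lipschitz function of the bounded values of $(h,v,v_0)$, and $\Phi_q$ is symmetric. By (F3), (A.1), and the bound on $S_N$, the left side of (A.2) is at most

$$C_qr_nE\sqrt{N/n}\le C_qr_n\sqrt{P(Y\in Q_q)}.$$

Assumption 1 gives $P(Y\in Q_q)\le C\exp(-c|q|^2)$, which proves (A.2).

If $Z$ is nonrandom, $\xi^Th(z)$ can be absorbed into $\vartheta$. The entropy of $\mathcal E_j$ is then at most $C\log(C2^j/t)$. The factor $2^{jd/(2\alpha)}$ in (A.3) becomes $\sqrt{1+j}$, and $r_n$ can be replaced by $n^{-1/2}$ throughout. This gives Remark 1.

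*The weights.* Fix a visit $k$ and suppress it in the notation. The choice $w=1/\pi$ is feasible in (5), so $I(\hat w)\le I(1/\pi)+Ln^{-1/2}$. Given all the $(Y_i,Z_i)$, the variables $\delta_i/\pi_i-1$ are independent, centered, and bounded. Symmetrization, contraction, and summation of (A.2) over $q$ give

$$EI(\hat w)\le Cr_n.$$

The rectangle indicators contribute only $O(n^{-1/2})$.

Let $\psi=U_k^a\epsilon_k^b$ with $a+b\le2$, let $\bar\psi=E(\psi\mid R)$, and write $h$ for $h(Z_k)$. Then

$$P_n\delta\hat w\psi h=P_n\delta\hat w(\psi-\bar\psi)h+P_n(\delta\hat w-1)\bar\psi h+P_n\bar\psi h.\tag{A.4}$$

Given all the $(Y_i,Z_i,\delta_i)$, the weights are fixed and, by (2), the $\psi_i-\bar\psi_i$ are independent and centered. Hence (A.1) applies to the first term. By Lemma 1, the second term is at most $I(\hat w)$ in absolute value. Since $R$ is independent of $Z$, (A.1) also applies to $P_n(\bar\psi-E\psi)h$. Thus

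$$E\sup_{h\in\mathcal H}|P_n\delta\hat w\psi h-(E\psi)P_nh|\le Cr_n.\tag{A.5}$$

*The slope.* Let $h_1=\hat m-m$ and $h_2=\hat\ell-\ell$, both of which lie in $\mathcal H$. Put

$$\Xi=\sum_{j=1}^2\big(|\hat PUh_j|+|\hat P\epsilon h_j|\big).$$

Since $EU=E\epsilon=0$, (A.5) gives $E\Xi\le Cr_n$. The minimizing property in Step 2 gives $\hat Ph_1^2\le2\hat PUh_1$ and $\hat Ph_2^2\le2\hat PRh_2$. Hence $\hat Ph_1^2$, $\hat Ph_2^2$, and $|\hat Ph_1h_2|$ are at most $C\Xi$.

Write $\hat N/\hat D$ for the ratio (6). Expanding its two terms,

$$\hat N-\beta\hat D=\hat PU\epsilon+O(\Xi),\qquad \hat D=\hat PU^2+O(\Xi).\tag{A.6}$$

Let $\tau=M^{-1}\sum_kEU_k^2$, which is bounded below by Assumption 1(d). Considering separately $\hat D\ge\tau/2$ and $\hat D<\tau/2$, and using the truncation in the second event, we obtain

$$|\hat\beta-\beta|\le C\big(|\hat N-\beta\hat D|+|\hat D-\tau|\big).$$

Since $EU_k\epsilon_k=0$, the theorem follows from (A.6) and from (A.5) with $h=1$. ∎

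### A.3 Proof of Theorem 2

*The class $\Phi$ is Donsker.* In Case A, choose $s'$ with $d/(2\alpha)<s'<\min(s,1)$. To cover $\bigcup_j2^{-js'}\mathcal E_j$ at radius $t$, only indices with $2^j\le t^{-1/s'}$ need be considered. Its entropy is therefore $O(t^{-d/(\alpha s')})$, and it is Donsker. Because $\sum_j2^{j(s'-s)}<\infty$, the functions $v\{x-h(z)\}$ lie in a fixed multiple of its closed symmetric convex hull. In Case B these functions form a Donsker class by the entropy bound in Section A.2.

By (F4) and (A.2), each $\Phi_q$, then $\Phi$, and then its convex hull $\Phi^c$ are Donsker. Their envelope $C\exp(K|y|)$ has all moments finite.

*The weights converge.* Fix $k$ and $0<\eta\le1$. The minimax theorem for bilinear functions gives

$$\min_{\max_i|w_i-1/\pi_i|\le\eta}I(w)=\sup_{\phi\in\Phi^c}\{P_n(\delta/\pi-1)\phi-\eta P_n\delta|\phi|\}.\tag{A.7}$$

For fixed $t>0$, the expression in braces is negative uniformly over $E|\phi|\ge t$, with probability tending to 1. If $E|\phi|<t$, the third moment of the envelope gives $E\phi^2\le C\sqrt t$. Asymptotic equicontinuity, with $t\downarrow0$, shows that (A.7) is $o_p(n^{-1/2})$.

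The weights in (A.7) are feasible in (5), and $\eta$ is arbitrary. Therefore

$$nI(\hat w)^2+P_n\delta\hat w^2\le E(1/\pi)+o_p(1).\tag{A.8}$$

In particular $I(\hat w)=o_p(1)$. The weights are bounded and the span of $\Phi$ is dense in $L_1$, so

$$P_n\delta\hat wF\to EF\quad\text{in probability, for each integrable }F(Y,Z).\tag{A.9}$$

Taking $F=1/\pi$ gives $P_n\delta\hat w^2=P_n\delta(\hat w-1/\pi)^2+E(1/\pi)+o_p(1)$. With (A.8), this proves

$$nI(\hat w)^2+P_n\delta(\hat w-1/\pi)^2=o_p(1).$$

*Linearization.* Put $\psi^*=\bar\psi+(\delta/\pi)(\psi-\bar\psi)$. The weights are bounded and $\psi$ has all moments, so

$$P_n\{\delta(\hat w-1/\pi)^2\operatorname{var}(\psi\mid R)\}=o_p(1).$$

By (A.4) and a conditional application of (A.1),

$$\sup_{h\in\mathcal H}|P_n\delta\hat w\psi h-P_n\psi^*h|=o_p(n^{-1/2}).\tag{A.10}$$

The class $\{h^2:h\in\mathcal H\}$ is totally bounded in the supremum norm, so (A.9) holds uniformly over it. Since $\hat Ph_j^2=o_p(1)$, both $h_1$ and $h_2$ tend to zero in probability in $L_2$ of the law of each $Z_k$.

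For $\psi=U_k$ or $\epsilon_k$, we have $E(\psi^*\mid Z)=0$ and $E(\psi^{*2}\mid Z)\le C$. The class $\{\psi^*h:h\in\mathcal H\}$ is Donsker by (F1) and bracketing. Equicontinuity and (A.10) give $\Xi=o_p(n^{-1/2})$. Now apply (A.6) and (A.10) with $\psi=U_k\epsilon_k$ and $h=1$. ∎

### A.4 Proof of Theorem 3

*Tuning constants.* Let $J$ be a fixed positive integer, on which constants may now depend. Put $\lambda=n^{(1+2/J)/D}$, where

$$\begin{array}{llll}\text{Case A:}&D=d,&\omega=n^{2/J}\lambda^\alpha,&\bar s=s;\\ \text{Case B:}&D=M,&\omega=n^{2/J}\lambda,&\bar s=s_2.\end{array}$$

In both cases $\omega^{\bar s}=n^{\gamma+O(1/J)}$. Choose $J$ so large that

$$\Delta\omega^{\bar s}\le n^{-1/J}.\tag{A.11}$$

Let $\rho(t)=(2+\cos t)/4$. The average of $\cos(Jt)/\rho(t)$ over a period is $4(\sqrt3-2)^J/\sqrt3$, which is not zero. Let $c_J$ be its reciprocal, and put

$$S(t)=c_J\cos(Jt)/\rho(t)-1=\sum_{l\ne0}S_l\exp(\mathrm ilt).$$

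The coefficients $S_l$ decay exponentially.

*The random phase.* Let $b\ge0$ be smooth and supported in $(-1,1)^D$, with $\sum_{j\in\mathbb Z^D}b(x-j)=1$. Define

$$\theta(x)=\sum_{j\in\mathbb Z^D}\theta_j\,b(\lambda x-j).$$

The $\theta_j$ are independent and identically distributed, with all moments finite and with characteristic function vanishing for $|t|\ge(2^DJ)^{-1}$. For their density one may take the normalized squared modulus of the Fourier transform of a smooth function with small support.

Let $\mathcal G$ be the event that $|\theta_j|\le n^{1/J}$ for every bump meeting the ball $|x|\le2\log n$. There are polynomially many such bumps, so $P(\mathcal G)\to1$. On $\mathcal G$, the derivatives of $\theta$ of order $a$ are $O(n^{1/J}\lambda^a)$ in that ball. Define

$$\begin{array}{lll}\text{Case A:}&\nu=-\theta/\omega,&\Theta^*(r)=\omega r_1;\\ \text{Case B:}&\nu=0,&\Theta^*(r)=\omega r_1+\theta(r).\end{array}$$

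In both cases

$$\Theta(y,z):=\Theta^*\{y-\nu(z)\}=\omega y_1+\theta(\zeta),\tag{A.12}$$

where $\zeta=z_1$ in Case A and $\zeta=y$ in Case B. On $\mathcal G$ in Case A, we have $\|\nu\|_\alpha=O(n^{-1/J})$ and $\|\nu\|_0\le\lambda^{-\alpha}=o(n^{-1/2})$.

Take $Z$ uniform, $m=0$, and $\delta_1=\dots=\delta_M$, with observation probability $\rho\{\Theta(Y,Z)\}\in[1/4,3/4]$.

*The full-data laws.* Put $\beta_-=\beta_0$ and $\beta_+=\beta_0+\Delta$. Let $p_\pm(u,r)$ be the density of $(U,\beta_\pm U+\epsilon)$ for independent

$$U\sim N(0,I),\qquad\epsilon\sim N(0,B_\pm),\qquad B_\pm=(1+\beta_0^2-\beta_\pm^2)I.$$

These two densities have the same $r$-marginal $p_R$. With $\bar p=(p_++p_-)/2$ and $\dot p=(p_+-p_-)/2$, we therefore have $\int\dot p\,du=0$.

Let $\chi(u,r)$ be a smooth cutoff with values in $[0,1]$ and bounded derivatives, equal to 1 for $|(u,r)|\le\log n$ and to 0 for $|(u,r)|\ge2\log n$. Then $\int(1-\chi)|\dot p|=O(n^{-2})$. Put

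$$H_\pm=\pm\chi\dot p/p_\pm=\chi(1-p_\mp/p_\pm)/2.$$

The function $\log(p_\mp/p_\pm)$ is a quadratic polynomial with coefficients $O(\Delta)$. Hence $H_\pm$ and its derivatives of any fixed order are bounded by $\Delta n^{o(1)}$.

Fix a sign, drop it from the notation, and assume that $\mathcal G$ holds. Define

$$\kappa_0(u,e)=H(u,\beta u+e)\,S\{\Theta^*(\beta u+e)\}.$$

We correct this function so that the moment restriction holds exactly. Put $e_0=1$ and $\psi_0=1$. For $1\le j\le M$, put $\psi_j(e)=\sin(e_j)/\int e_j\sin(e_j)\varphi_B(e)\,de$. Then $\int e_i\psi_j\varphi_B=1(i=j)$ for $0\le i,j\le M$. Set

$$\mu_j(u)=\int e_j\kappa_0(u,e)\varphi_B(e)\,de,\qquad \kappa=1+\kappa_0-\sum_{j=0}^M\mu_j(u)\psi_j(e).$$

For every $u$, $\int\kappa\varphi_B\,de=1$ and $\int e\kappa\varphi_B\,de=0$. We give $(U,\epsilon)$ the density $\varphi_I\varphi_B\kappa$, independently of $Z$. Once $\kappa$ is shown to be positive, it follows that $U\sim N(0,I)$ and that (1) holds with slope $\beta_\pm$.

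The correction is negligible. Expand $S$ in its Fourier series and integrate by parts in $e_1$ against $\exp(\mathrm il\omega e_1)$. In Case A each integration gains a factor $O(1/\omega)$. In Case B the amplitude also contains $\exp\{\mathrm il\theta(\beta u+e)\}$, whose derivatives of order $a$ are $O\{(|l|n^{1/J}\lambda)^a\}$. Each integration then gains $O(n^{1/J}\lambda/\omega)=O(n^{-1/J})$. A fixed number of derivatives in $u$ costs only a fixed power of $|l|\omega$. Integrating sufficiently often gives

$$\|\mu_j\|_t=O(n^{-2})\quad\text{for every fixed }t.\tag{A.13}$$

*Verification of Assumption 1(c) and (d).* Let $\|F\|_*$ be the infimum of $\int\|g_w\|_{s_1}\|f_w\|_{s_2}\,\eta(dw)$ over all representations $F(u,e)=\int g_w(u)f_w(e)\,\eta(dw)$, with $\eta$ a positive measure and complex factors allowed. The product inequality for Hölder norms gives $\|F_1F_2\|_*\le C\|F_1\|_*\|F_2\|_*$.

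Suppose that $F$ is smooth and vanishes for $|u|\ge2\log n$. Apply Fourier inversion in $u$, and use $\|\exp(\mathrm i\xi^T\cdot)\|_{s_1}\le C(1+|\xi|)^{s_1}$. For a fixed integer $a_0>M+s_1$, this gives

$$\|F\|_*\le n^{o(1)}\max_{|a|\le a_0}\sup_u\|\partial_u^aF(u,\cdot)\|_{s_2}.\tag{A.14}$$

In Case A, (A.14) gives $\|H(u,\beta u+e)\|_*\le\Delta n^{o(1)}$. Also

$$S\{\omega(\beta u_1+e_1)\}=\sum_{l\neq0}S_l\exp(\mathrm il\omega\beta u_1)\exp(\mathrm il\omega e_1)$$

has $\|\cdot\|_*$ norm $O(\omega^{s_1+s_2})$.

In Case B we have $|\beta|\omega\le\Delta\omega\le1$, because $\beta_0=0$ and $s_2\ge1$. The chain rule gives $|\partial_u^a\partial_e^{a'}\kappa_0|\le\Delta n^{o(1)}\omega^{|a'|}$. Interpolating between integer orders in $e$, we may apply (A.14) directly to $\kappa_0$.

In both cases $\|\kappa_0\|_*\le\Delta\omega^{\bar s}n^{o(1)}$. By (A.11) and (A.13), $\|\kappa-1\|_*\to0$ uniformly on $\mathcal G$. Taking real parts and normalizing, we can write $\kappa-1=E(g_Wf_W)$ with real factors satisfying $\|g_W\|_{s_1},\|f_W\|_{s_2}\le1/2$ for large $n$. For an independent random sign $\sigma$,

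$$\kappa(u,e)=E[\{1+\sigma g_W(u)\}\{1+\sigma f_W(e)\}].$$

These factors are at least $1/2$ and have norms at most $3/2$. Thus, for large $n$, both laws belong to $\mathcal P(\beta_*)$ whenever $\mathcal G$ holds.

*A simpler likelihood.* By (A.12) and (A.13), the density of $(X,Y)$ given $Z=z$ is

$$p_\pm\{x,y-\nu(z)\}\big[1+H_\pm\{x,y-\nu(z)\}S(\Theta)+O(n^{-2})\big].$$

Remove the $O(n^{-2})$ term, and remove $\nu$ from the arguments of $p_\pm$ and $H_\pm$ while keeping $\Theta$ fixed. The squared Hellinger distance incurred is $O(\|\nu\|_0^2+n^{-2})=o(n^{-1})$. What remains is

$$p_\pm\{1+H_\pm S(\Theta)\}=\bar p\pm c_J\chi\dot p\,\frac{\cos(J\Theta)}{\rho(\Theta)}\pm(1-\chi)\dot p.$$

Both $(1-\chi)\dot p$ and $\int\chi\dot p\,dx$ have $L_1$ norm $O(n^{-2})$. Applying the missingness mechanism does not increase Hellinger distance. The observed-data density is therefore within squared Hellinger distance $o(n^{-1})$, uniformly on $\mathcal G$, of

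$$\Lambda_\pm=\begin{cases}\bar p(x,y)\rho(\Theta)\pm c_J(\chi\dot p)(x,y)\cos(J\Theta),&X\text{ observed},\\ p_R(y)\{1-\rho(\Theta)\},&X\text{ missing}.\end{cases}\tag{A.15}$$

For large $n$ and every $\theta$, the function $\Lambda_\pm$ is nonnegative and has total mass $1+O(n^{-2})$. On $\mathcal G$ its Hellinger affinity with the true density is thus $1+o(n^{-1})$. It follows that their $n$-fold products differ by $o(1)$ in $L_1$.

Let $\mathbb P_\pm$ be the law of the sample when $\theta$ is drawn conditionally on $\mathcal G$. Since $P(\mathcal G)\to1$, the density of $\mathbb P_\pm$ is within $o(1)$ in $L_1$ of $E_\theta\prod_i\Lambda_{\pm,i}$, where $E_\theta$ refers to the unconditioned prior.

*Exact cancellation.* Fix a sample, and link subjects $i$ and $i'$ when $|\zeta_i-\zeta_{i'}|_\infty<2/\lambda$. Different connected components involve disjoint sets of the $\theta_j$, so $E_\theta\prod_i\Lambda_{\pm,i}$ factors over components.

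Consider a component with at most $J$ subjects, and integers $a_i$ with $\sum_ia_i\ne0$. Write $\sum_ia_i\theta(\zeta_i)=\sum_jt_j\theta_j$. At most $2^DJ$ of the $t_j$ are nonzero, and $\sum_jt_j=\sum_ia_i$ because the bumps sum to 1. Hence some $|t_j|\ge(2^DJ)^{-1}$, and

$$E_\theta\exp\Big(\mathrm i\sum_ia_i\Theta_i\Big)=0.\tag{A.16}$$

Now expand the product of (A.15) over this component. A term depends on the sign only if it contains an odd number of factors $\cos(J\Theta_i)$. Write such a term as a sum of complex exponentials. Those factors contribute an odd multiple of $J$ to $\sum_ia_i$. There are at most $J-1$ other factors, and each contributes $-1$, $0$, or $1$. Thus $\sum_ia_i\neq0$, and the term has expectation zero by (A.16). The two mixtures of (A.15) therefore coincide on every sample whose components all have at most $J$ subjects.

Under all the laws constructed, $\zeta_i$ has a uniformly bounded density. A larger component contains $J+1$ points within distance $2J/\lambda$ of one of them. This event has probability at most

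$$Cn^{J+1}\lambda^{-DJ}=C/n.$$

The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ therefore tends to zero. These are mixtures of laws with slopes $\beta_0+\Delta$ and $\beta_0$, which proves the theorem. ∎

For Remark 2, note that the construction of Case B uses $\beta_0=0$ only to bound $\|\kappa_0\|_*$. For any $\beta_0$, the derivatives of $\kappa_0$ of order $a$ in $(u,e)$ are at most $\Delta n^{o(1)}\omega^a$. By (A.11) and (A.13), $\|\kappa-1\|_{s_2}\to0$ on $\mathbb R^{2M}$, and the rest of the proof is unchanged.

### A.5 Proof of Corollary 1

Given an estimator, reject when it exceeds $\beta_0+\Delta/2$. Theorem 3 and Markov's inequality give $\mathcal R_n\ge\{1-o(1)\}n^{-\gamma'}/4$ for every $\gamma'>\gamma$. If $\gamma<\gamma'<1/2$, the same test rules out uniform root-$n$ consistency.

Next take $\kappa=1$, $A=B=I$, $m=\nu=0$, and no missing data. The samples with slopes $\beta_0$ and $\beta_0+(nM)^{-1/2}$ have Kullback–Leibler divergence $1/2$, so $\mathcal R_n\ge cn^{-1/2}$. Theorem 1 supplies the matching upper bounds. ∎
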